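# Predicting Recursive First-Order Horn Programs from Entailment Is as Hard as Predicting Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acyclic, non-generative, determinate Horn programs of constant arity are learnable in polynomial time from equivalence, entailment and derivation-order queries. We ask what happens without acyclicity. We exhibit one function-free program, with fifteen clauses and arity at most four, in which any Boolean circuit can be hidden by adding a single randomly chosen clause. Entailment queries to the resulting program, about any of its predicates, can be simulated with exponentially small error from the input–output behavior of the circuit. Consequently, if one-way functions exist, no polynomial-time learner with entailment queries predicts such programs noticeably better than chance. This holds for every efficiently evaluable hypothesis language, although the learner knows all clauses but one and that clause is determinate on the examples. If factoring Blum integers is hard, the unknown clause can also be given treewidth at most four, so that subsumption and inference take polynomial time on all inputs.

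## 1 Introduction

Learning recursive programs is one of the main aims of inductive logic programming. Recursion is also natural in speedup learning, where a goal is often decomposed into subgoals of the same kind. From examples alone, even very restricted programs are cryptographically hard to learn (Cohen, 1993, 1995). The usual remedy is to let the learner ask whether the target entails a clause of its choice.

Such entailment queries are powerful, because no predicate is hidden from the learner. It can assume any intermediate facts and inspect any intermediate conclusions. For propositional Horn programs, these queries and equivalence queries suffice, however recursive the target is (Frazier & Pitt, 1993, building on Angluin, Frazier, & Pitt, 1992).

In the first-order case, there are two main lines of positive results. The first restricts recursion. It covers non-recursive function-free Horn definitions (Reddy & Tadepalli, 1997) and classes of acyclic programs without local variables (Arimura, 1997). Reddy and Tadepalli (1998), whose paper is our starting point, allow local variables. They learn acyclic non-generative programs of constant arity, given the derivation order, a polynomial-time subsumption procedure and some closure conditions. In particular, they learn the $i$-determinate programs of this kind.

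The second line allows arbitrary recursion, at a cost exponential in the number of variables per clause (Khardon, 1999; Arias & Khardon, 2002). Konev, Lutz, Ozaki, and Wolter (2018) avoid this cost for tree-shaped clauses with unary consequents, and record the general question as open.

Earlier negative results do not settle it. Cohen's reductions allow no queries. Angluin and Kharitonov (1995) and Kharitonov (1993) allow membership queries, but to formulas and automata whose internal states cannot be inspected. Dalmau and Jeavons (2003) let the arity grow and fix the background relations, so that queries cannot alter them. The lower bound of Konev et al. for the description logic $\mathcal{EL}$ uses existential quantifiers in consequents and restricts the hypotheses.

We show that recursion can cancel the benefit of entailment queries. There is a fixed function-free program $\Pi$ of fifteen clauses, all defining the same predicate, with the following properties.

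- Any Boolean circuit can be encoded in one additional random clause, in such a way that entailment queries can be simulated, with exponentially small error, by evaluating the circuit as a black box (Theorem 16).
- Predicting $\Pi$ plus one unknown clause with entailment queries is therefore at least as hard as predicting circuits with membership queries. This holds even if the clause is determinate on the examples (Theorem 17).
- If one-way functions exist, such prediction is impossible in polynomial time. If factoring Blum integers is hard, it is impossible even when the clause also has treewidth at most four (Theorem 18).

Thus, if one-way functions exist, acyclicity cannot be removed from Reddy and Tadepalli's theorem on $i$-determinate programs. Approximate learning does not help, and neither does another efficiently evaluable hypothesis language. In our targets the number of clauses, the number of predicates and the arity are constants.

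The idea is to make the known clauses anticipate the learner's experiments. A query may run the hidden circuit on several inputs at once, as a least general generalization of examples does. If it runs the circuit on many inputs, a random part of the unknown clause almost surely fails to match. If it runs the circuit on few inputs, the known clauses recover those inputs, rebuild an ordinary example for each, and call the unknown clause recursively. The answer then depends only on the outputs of the circuit.

Several ingredients are borrowed. Evaluating a circuit by a determinate clause over a truth table is due to Cohen (1993). Sending unused recursive calls to an object that is always accepted appears in Cohen (1995). The plan of making queries useless comes from Angluin and Kharitonov (1995), who use digital signatures; our simulation needs no cryptographic assumption. We also use polynomial fingerprints, and a meta-interpreter in the style of Muggleton, Lin, and Tamaddoni-Nezhad (2015).

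Section 2 fixes the terminology. Section 3 gives the learning model, the construction and the proofs. Section 4 discusses the scope of the results.

## 2 Preliminaries

We write $p$ and $q$ for finite sets of atoms, and $p\to l$ for a definite Horn clause with antecedent $p$ and consequent $l$. All our target clauses are **function-free**, meaning that every argument is a variable. They are also **non-generative**, meaning that every variable of the consequent occurs in the antecedent.

**Definition 1.** The **objects** of $q$ are the terms that occur as arguments in $q$. A **match** of $p\to l$ in $q$ is a substitution $\theta$ with $p\theta\subseteq q$. The set $q$ is a **model** of the clause if $l\theta\in q$ for every match $\theta$. The **closure** $cl_\Sigma(p)$ is the least model of the program $\Sigma$ that contains $p$.

For our targets, $cl_\Sigma(p)$ has the same objects as $p$. Moreover, $\Sigma\models p\to l$ iff $l\in cl_\Sigma(p)$, where the terms of $p\to l$, variables included, are treated as distinct constants.

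**Definition 2** (Reddy & Tadepalli, 1998). A clause is **$i$-determinate** w.r.t. $q$ if its antecedent can be ordered so that the following holds for each atom after the first $i$. Once the variables of the consequent are bound and the earlier atoms are mapped into $q$, there is at most one way to map this atom into $q$. **Determinate** means 0-determinate.

Determinacy w.r.t. $q$ passes to the subsets of $q$. A clause with at most $i$ antecedent atoms is $i$-determinate w.r.t. every set.

**Definition 3.** The **treewidth** of a clause is the treewidth of the graph on its variables in which two variables are adjacent if they occur in a common atom.

For clauses of bounded treewidth, subsumption takes polynomial time (Chekuri & Rajaraman, 2000). If the arity is bounded too, forward chaining computes closures in polynomial time.

**Definition 4.** A **circuit** on $n$ inputs is a directed acyclic graph with one output node. Each leaf is labeled by one of $x_1,\dots,x_n,0,1$, and labels may repeat. Every other node is a NAND gate with two inputs. We write $c\uparrow d$ for the NAND of the bits $c$ and $d$. A **formula** is a circuit that is a tree.

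Fix $n\ge2$. Let $K=\{m_1,\dots,m_{|K|}\}$ be the field of characteristic 2 with $n^4\le|K|<2n^4$. For $\alpha\in K$ and a bit string $y$ of length $i\le n$, let
$$h_\alpha(y)=y_1\alpha+y_2\alpha^2+\dots+y_i\alpha^i .$$

**Proposition 5.** *If $Y_i\subseteq\{0,1\}^i$ and $|Y_i|\le n$ for $i=1,\dots,n$, then some $h_\alpha$ is injective on every $Y_i$.*

*Proof.* Two distinct strings of equal length collide only at the roots of a nonzero polynomial of degree at most $n$. Hence at most $n\binom n2n<n^4$ values of $\alpha$ fail. □

The next definition describes the automaton that computes $h_\alpha$ bit by bit.

**Definition 6.** A **cell** of $\alpha$ is a triple $s=(\alpha,i,m)$ with $0\le i\le n$ and $m\in K$. Its **level** is $i$, and it is **final** if $i=n$. A string $y$ **belongs** to $s$ if $|y|=i$ and $h_\alpha(y)=m$.

An **arc** of $\alpha$ is a pair $e=(s,b)$, where $s=(\alpha,i-1,m)$ is not final and $b$ is a bit. It has level $i$, **leaves** $s$, and **enters** the cell $(\alpha,i,m+b\alpha^i)$. The strings that belong to $e$ are the strings $yb$ with $y$ belonging to $s$.

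Exactly two arcs enter each cell of positive level, one for each bit. Their strings partition the strings of the cell.

## 3 Hardness of Learning Horn Programs

### 3.1 The Learning Model

An example is a Horn clause, which is positive if the target $\Sigma$ entails it. An *entailment query* asks for the label of a clause. An *equivalence query* submits a hypothesis and receives *yes* or a counterexample.

We give the learner the *closure query* (Arias, Balcázar, & Tîrnăucă, 2017), which takes any finite $p$ and returns $cl_\Sigma(p)$. It answers all entailment queries with antecedent $p$. It also tells whether $p$ is a model of $\Sigma$, which is the membership query of learning from interpretations.

Reddy and Tadepalli (1998) also allow queries to the *derivation order* $\succ$. This is the least transitive relation, closed under substitution, that puts the consequent of each target clause above its antecedent atoms. A program is acyclic if $\succ$ has no infinite descending chain. All our targets have the same order (Lemma 15), so these queries carry no information.

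**Definition 7.** A *task* consists of a target and a distribution on examples. A **weak predictor** for a class of tasks is a randomized algorithm that receives a bound $\sigma$ on the sizes of the target and the examples. It may draw labeled examples and ask closure queries. It then receives a fresh random example and, without further queries, guesses its label. It must run in time polynomial in $\sigma$. On every task of the class, it must be right with probability at least $1/2+1/\pi(\sigma)$, for a fixed polynomial $\pi$.

Weak predictors for circuits and formulas are defined in the same way, with membership queries in place of closure queries.

This is a very undemanding notion of learning. A polynomial-time exact learner yields a weak predictor whenever its hypotheses can be evaluated on the examples in polynomial time, because equivalence queries can be replaced by sampling (Angluin, 1988).

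### 3.2 The Construction

We first describe a known program $\Delta_n$ and an unknown clause $S$, using polynomially many predicates. We then replace $\Delta_n$ by the fixed program $\Pi$.

**The known clauses.** The program $\Delta_n$ is shown in Figure 1. The atom $Bit_c(z,w)$ says that $w$ represents the bit $c$ for the object $z$. The atom $In_j(z,w)$ says that $w$ is the $j$th input of $z$. For each final cell $s$, the atom $Slot_s(z,g)$ names an object $g$ on which $z$ may write a string.

For a cell or arc $t$, the atom $Dead_t(z)$ is meant to say that no string of $t$ fits the atoms around $z$. Otherwise the atoms $Has_{t,j,c}(z)$ spell out a string that does. These readings are only a guide, since a query may contain any atoms at all.

| | Clause | Condition |
|---|---|---|
| | *Decoding* | |
| 1 | $Sink(z,k)\to Dead_s(z)$ | $s=(\alpha,0,m)$, $m\ne0$ |
| 2 | $Dead_s(z)\to Dead_e(z)$ | $e$ leaves $s$ |
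| 3 | $Has_{s,j,c}(z)\to Has_{e,j,c}(z)$ | $e$ leaves $s$ |
| 4 | $Sink(z,k)\to Has_{e,i,b}(z)$ | $e=(s,b)$ has level $i$ |
| 5 | $Has_{e,j,c}(z),\,In_j(z,w)\to Val_{e,c}(z,w)$ | |
| 6 | $Bit_c(z,w)\to Val_{e,c}(z,w)$ | |
| 7 | $Val_{e,c}(z,u),\,Val_{e,d}(z,v),\,Nand(u,v,w)\to Val_{e,c\uparrow d}(z,w)$ | |
| 8 | $Val_{e,0}(z,w),\,Val_{e,1}(z,w)\to Dead_e(z)$ | |
| 9 | $Dead_e(z),\,Dead_{e'}(z)\to Dead_s(z)$ | $e\ne e'$ enter $s$ |
| 10 | $Has_{e,j,c}(z),\,Dead_{e'}(z)\to Has_{s,j,c}(z)$ | $e\ne e'$ enter $s$ |
| | *Rebuilding* | |
| 11 | $Has_{s,j,c}(z),\,Slot_s(z,g)\to Str_{j,c}(g)$ | $s$ final |
| 12 | $Str_{j,c}(z),\,Bit_c(z,w)\to In_j(z,w)$ | |
| 13 | $Bit_c(z,u),\,Bit_d(z,v),\,Bit_{c\uparrow d}(z,w)\to Nand(u,v,w)$ | |
| 14 | $Sink(z,k)\to Hash_s(z)$ | $s=(\alpha,0,0)$ |
| 15 | $Hash_s(z),\,Str_{i,b}(z)\to Hash_{s'}(z)$ | $(s,b)$ has level $i$ and enters $s'$ |
| 16 | $Hash_s(z)\to Slot_s(z,z)$ | $s$ final |
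| 17 | $Hash_s(z),\,Sink(z,k)\to Slot_{s'}(z,k)$ | $s\ne s'$ final, same $\alpha$ |
| 18 | $Sink(z,k)\to P(k,k)$ | $P\in\{Bit_0,Bit_1,Sink\}$ |
| | *Accepting* | |
| 19 | $Str_{j,0}(z),\,Str_{j,1}(z)\to Acc(z)$ | |
| 20 | $Sink(z,k)\to Done_{\alpha,0}(z)$ | |
| 21 | $Done_{\alpha,\ell-1}(z),\,Dead_s(z)\to Done_{\alpha,\ell}(z)$ | $s=(\alpha,n,m_\ell)$ |
| 22 | $Done_{\alpha,\ell-1}(z),\,Slot_s(z,g),\,Acc(g)\to Done_{\alpha,\ell}(z)$ | $s=(\alpha,n,m_\ell)$ |
| 23 | $Done_{\alpha,\lvert K\rvert}(z)\to Acc(z)$ | |

**Fig. 1.** The program $\Delta_n$. Each line stands for all its instances, where $s,s'$ are cells, $e,e'$ are arcs, $b,c,d$ are bits, $\alpha\in K$, $1\le j\le n$ and $1\le\ell\le|K|$. In $Has_{t,j,c}$, the index $j$ is at most the level of $t$.

**The unknown clause.** For a circuit $\Gamma$, the conjunction $[\Gamma]$ has a fresh variable $w_v$ for each node $v$, and one atom for each node:

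- $In_j(z,w_v)$, if $v$ is a leaf labeled $x_j$;
- $Bit_c(z,w_v)$, if $v$ is a leaf labeled by the bit $c$;
- $Nand(w_u,w_{u'},w_v)$, if $v$ is a gate with inputs $u$ and $u'$.

We write $w_\Gamma$ for the variable of the output node. Let $Frame(g)$ abbreviate $Bit_0(g,u),Bit_1(g,v),Sink(g,k)$, with fresh variables $u,v,k$ at each use.

A **key** $\kappa$ is a family of functions $\kappa_{\alpha,i}:K\to\{0,1\}$, for $\alpha\in K$ and $1\le i\le n$. In a random key, all values are independent fair bits. Let $L_{\alpha,i}$ be a formula that reads only $x_1,\dots,x_i$ and computes $\kappa_{\alpha,i}(h_\alpha(x_1\cdots x_i))$.

This formula can be given polynomial size. Each binary coordinate of the hash is a parity of inputs, which has a formula of size $O(n^2)$. The function $\kappa_{\alpha,i}$ is a DNF with at most $|K|$ terms in these coordinates.

For a circuit $C$ on $n$ inputs, the clause $S=S(C,\kappa)$ has consequent $Acc(z)$. Its antecedent consists of:

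1. $Frame(z)$;
2. $Slot_s(z,g_s)$ and $Frame(g_s)$, for every final cell $s$;
3. $[C]$ and $Bit_1(z,w_C)$;
4. $[L_{\alpha,i}]$, for all $\alpha$ and $i$.

No condition is placed on the outputs of the formulas $L_{\alpha,i}$. They only have to be matched.

**The examples.** Let $x\in\{0,1\}^n$. A cell or arc is *on the path* of $x$ if some prefix of $x$ belongs to it. The set $M_x$ has the four objects $o,*,0,1$ and the following atoms.

- Every atom all of whose arguments are $*$.
- $Sink(o,*)$, $Bit_c(o,c)$, $Nand(c,d,c\uparrow d)$, $In_j(o,x_j)$ and $Str_{j,x_j}(o)$, for all $c,d,j$.
- For each $t$ on the path: all atoms $Has_{t,j,x_j}(o)$; both atoms $Val_{t,c}(o,c)$ if $t$ is an arc; $Hash_t(o)$ if $t$ is a cell; and $Slot_t(o,o)$ if $t$ is a final cell.
- For each $t$ off the path: $Dead_t(o)$; all atoms $Has_{t,j,c}(o)$; all four atoms $Val_{t,c}(o,d)$ if $t$ is an arc; and $Slot_t(o,*)$ if $t$ is a final cell.
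- $Done_{\alpha,\ell}(o)$ for $0\le\ell<\ell_\alpha$, where $h_\alpha(x)=m_{\ell_\alpha}$.

**One fixed program.** The *shape* of a clause is what remains when its predicate symbols are erased, up to renaming of variables. Figure 1 has twelve shapes, those of lines 1, 2, 5, 6, 7, 8, 9, 11, 13, 16, 18 and 22. For a tuple $\bar y$ of length at most three, let $\bar y^+$ be $\bar y$ padded to length three by repeating its last entry.

The program $\Pi$ in Figure 2 interprets clauses of these shapes. It does not depend on $n$. It has fifteen clauses, each with at most four antecedent atoms and eight variables.

> (I1) $Zero(v),\,Zero(r),\,Zero(r')\to R(v,r,r',r')$
>
> (I2) $Zero(v),\,R(v,r,r',r'),\,Succ(r,t),\,Succ(r',t')\to R(v,t,t',t')$
>
> (I3) $Zero(v),\,R(v,r,r',r'),\,R(r,y_1,y_2,y_3)\to R(r',y_1,y_2,y_3)$
>
> For each of the twelve shapes $\tau=(\bar y_1,\dots,\bar y_d\to\bar y_0)$:
>
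> (I$_\tau$) $Code_\tau(r_0,\dots,r_d),\,R(r_1,\bar y_1^+),\dots,R(r_d,\bar y_d^+)\to R(r_0,\bar y_0^+)$

**Fig. 2.** The program $\Pi$.

Number the predicates of $\Delta_n$ from 1 to $J$, and let $\#P$ be the number of $P$. For $i\ge1$, let $Num_i(r)$ abbreviate
$$Zero(r_0),\ Succ(r_0,r_1),\ \dots,\ Succ(r_{i-1},r),$$
with fresh variables $r_0,\dots,r_{i-1}$ at each use. Let $Num_0(r)$ be $Zero(r)$. An object has **rank** $i$ in $q$ if $Num_i(r)$ maps into $q$ with $r$ sent to that object. An object may have several ranks. Define
$$dec(q)=\{P(\bar y): R(r,\bar y^+)\in q\text{ for some }r\text{ of rank }\#P\}.$$

Call $q$ **loaded** if, for every clause $P_1(\bar y_1),\dots,P_d(\bar y_d)\to P_0(\bar y_0)$ of $\Delta_n$, it contains an atom $Code_\tau(r_0,\dots,r_d)$ in which $\tau$ is the shape of the clause and each $r_i$ has rank $\#P_i$. Let $Load$ be the conjunction of $Code$ atoms and $Num$ conjunctions that says this, with fresh variables for each clause.

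The clause $S^*$ has consequent $R(r^*,z,z,z)$. Its antecedent consists of $Load$, of $Num_{\#Acc}(r^*)$, and of $Num_{\#P}(r),R(r,\bar y^+)$ for each antecedent atom $P(\bar y)$ of $S$, with $r$ fresh each time. The target is
$$\Sigma(C,\kappa)=\Pi\cup\{S^*\}.$$

Let $M$ be a set of atoms over the predicates of $\Delta_n$. Its encoding $enc(M)$ uses new objects $\nu_0,\dots,\nu_J$ and consists of:

- $Zero(\nu_0)$, all atoms $Succ(\nu_i,\nu_{i+1})$, and all atoms $R(\nu_0,\nu_i,\nu_i,\nu_i)$;
- $Code_\tau(\nu_{\#P_0},\dots,\nu_{\#P_d})$ for each clause of $\Delta_n$, written as above;
- $R(\nu_{\#P},\bar y^+)$ for each $P(\bar y)\in M$.

The example for the string $x$ is the clause
$$E_x:\quad enc(M_x)\to R(\nu_{\#Acc},o,o,o).$$

**The simulator.** The procedure in Figure 3 answers closure queries. It knows $n$ and can evaluate $C$, but it sees neither the gates of $C$ nor the key.

**Definition 8.** An object $g$ **carries** $x\in\{0,1\}^n$ in $q$ if $q$ contains $Str_{j,x_j}(g)$ for every $j$, together with atoms $Bit_0(g,\cdot)$, $Bit_1(g,\cdot)$ and $Sink(g,\cdot)$. The set $q$ **respects** $C$ if $Acc(g)\in q$ whenever $g$ carries a string $x$ with $C(x)=1$.

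> $\mathsf{Sim}^C(p)$
>
> 1. Set $q=cl_\Pi(p)$. If $q$ is not loaded, return $q$.
> 2. While some $g$ with $Acc(g)\notin dec(q)$ carries in $dec(q)$ a string $x$ with $C(x)=1$, choose $r$ of rank $\#Acc$ and set $q=cl_\Pi(q\cup\{R(r,g,g,g)\})$.
> 3. Return $q$.

**Fig. 3.** The simulator.

### 3.3 An Example

To see the purpose of the construction, consider the standard attack, in the notation of $\Delta_n$. The learner takes positive examples for two strings $x\ne y$ and forms their least general generalization (Plotkin, 1970). Its antecedent is the product $M_x\times M_y$, whose objects are pairs, and its consequent is $Acc((o,o))$.

The clause $S$ matches at $(o,o)$ by running $C$ on both strings at once, using the objects in $\{0,1\}^2$. The learner now deletes $Nand$ atoms among these objects, one at a time, and asks whether the consequent still follows. Without $\Delta_n$, the answers would show which atoms the gates use.

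With $\Delta_n$ there is a second derivation. The objects $(\cdot,*)$ form a copy of $M_x$, so $S$ derives $Acc((o,*))$. It derives $Acc((*,o))$ in the same way. Choose $\alpha$ with $h_\alpha(x)\ne h_\alpha(y)$. For this $\alpha$, the slots of $(o,o)$ are $(o,*)$, $(*,o)$ and $(*,*)$. All three are accepted, so lines 20, 22 and 23 give $Acc((o,o))$. The deletions have no visible effect.

The learner may try to destroy the second derivation first. If it removes the object $(o,*)$, the direct match fails too, since $S$ needs every slot. If it keeps the frame of $(o,*)$ and erases the rest of the copy, lines 11–18 rebuild what is needed. Lines 1–10 prevent it from erasing $x$ from the $Has$ atoms. Finally, it may combine so many examples that no $h_\alpha$ separates them. The product is then huge, and a small part of it is unlikely to contain a match for the random formulas $L_{\alpha,i}$.

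### 3.4 Unpredictability of $\Pi$ with One More Clause

The proof goes as follows. Every model of $\Delta_n\cup\{S\}$ respects $C$ (Lemma 9), and the examples have the intended labels (Lemma 10). Conversely, a small model of $\Delta_n$ that respects $C$ is a model of $S$ for almost every key (Lemmas 12 and 13). Lemmas 14 and 15 transfer these facts to $\Pi$. We then prove that the simulator is correct (Theorem 16) and derive the consequences for learning (Theorems 17–19).

**Lemma 9.** *For every key $\kappa$, every model $q$ of $\Delta_n\cup\{S(C,\kappa)\}$ respects $C$.*

*Proof.* Let $g$ carry $x$, with $C(x)=1$. Choose atoms $Bit_0(g,u_0)$, $Bit_1(g,u_1)$ and $Sink(g,k)$ in $q$. By lines 12 and 13, $q$ contains all atoms $In_j(g,u_{x_j})$ and $Nand(u_c,u_d,u_{c\uparrow d})$.

By lines 14 and 15, $q$ contains $Hash_s(g)$ for every cell $s$ on the path of $x$. By lines 16 and 17, it therefore contains $Slot_s(g,g)$ or $Slot_s(g,k)$ for every final $s$. The object $g$ has a frame, and by line 18 so does $k$.

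Send $z$ to $g$, and send each $g_s$ to $g$ or $k$ accordingly, together with the frames. For each node $v$ of $C$ or of some $L_{\alpha,i}$, send $w_v$ to $u_c$, where $c$ is the value of $v$ on $x$. Since $C(x)=1$, this is a match of $S$. Hence $Acc(g)\in q$. □

Let $M_x^+$ be $M_x$ together with $Acc(o)$ and all atoms $Done_{\alpha,\ell}(o)$.

**Lemma 10.** *The set $M_x$ is a model of $\Delta_n$. If $C(x)=0$, it is also a model of $S$. The set $M_x^+$ is always a model of both.*

*Proof.* Consider a match in $M_x$ of a clause of $\Delta_n$. The variable $z$ goes to $o$ or $*$, since $0$ and $1$ occur as first arguments only in $Nand$. If $z$ goes to $*$, then so does every variable, and the consequent is in $M_x$. Suppose that $z$ goes to $o$.

*Lines 1–4.* The cells of line 1 are off the path. If an arc $e=(s,b)$ of level $i$ is on the path, then so is $s$, and $b=x_i$. Off the path, all $Dead$ and $Has$ atoms of $o$ are present.

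*Lines 5–8.* The variables $u,v,w$ go to bits. For $e$ off the path, all possible consequents are present. For $e$ on the path, lines 5–7 yield only atoms $Val_{e,c}(o,c)$, and line 8 has no match.

*Lines 9–10.* Only cells $s$ on the path need checking. Exactly one arc entering such a cell is on the path, and that arc is not dead. So line 9 has no match. In line 10, $e$ must be that arc, and hence $c=x_j$.

*Line 11.* Either $g$ goes to $*$, or $g$ goes to $o$, $s$ is on the path and $c=x_j$.

*Lines 12–19.* Lines 12 and 13 yield the listed $In$ and $Nand$ atoms. Lines 14 and 15 yield $Hash$ atoms on the path. Line 16 yields $Slot_s(o,o)$ on the path, and line 17 yields $Slot_{s'}(o,*)$ off it. Line 18 yields atoms on $*$, and line 19 has no match.

*Lines 20–23.* Line 20 holds since $\ell_\alpha\ge1$. The final cell $(\alpha,n,m_{\ell_\alpha})$ is not dead, and its only slot is $o$, which is not accepted. So lines 21 and 22 match only for $\ell<\ell_\alpha$. Line 23 has no match.

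A match of $S$ also sends $z$ to $o$ or $*$, and $Acc(*)\in M_x$. If $z$ goes to $o$, induction on the nodes shows that $w_C$ goes to $C(x)$. The atom $Bit_1(z,w_C)$ then forces $C(x)=1$.

The extra atoms of $M_x^+$ give new matches only to lines 21–23. The consequents of these lines and of $S$ are $Done$ or $Acc$ atoms of $o$ or $*$. All of them are in $M_x^+$. □

We now turn to an arbitrary finite set $q$ of atoms over the predicates of $\Delta_n$. The next definition makes precise the inputs on which $q$ runs a circuit.

**Definition 11.** Let $a$ be an object of $q$, and let $y$ be a string with $1\le|y|\le n$. The sets $V_{a,y}(w)\subseteq\{0,1\}$, one for each object $w$, are the least sets such that:

- $c\in V_{a,y}(w)$ if $Bit_c(a,w)\in q$;
- $y_j\in V_{a,y}(w)$ if $j\le|y|$ and $In_j(a,w)\in q$;
- $c\uparrow d\in V_{a,y}(w)$ if $Nand(u,v,w)\in q$, $c\in V_{a,y}(u)$ and $d\in V_{a,y}(v)$.

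The string $y$ is **consistent** at $a$ if no $V_{a,y}(w)$ contains both bits. The empty string is consistent by convention. The object $a$ is **wide** if more than $n$ strings of some one length are consistent at $a$. Otherwise it is **narrow**.

Suppose that $[\Gamma]\theta\subseteq q$, that $z\theta=a$, and that $\Gamma$ reads only the first $|y|$ inputs. Induction on the nodes of $\Gamma$ gives
$$\Gamma(y)\in V_{a,y}(w_\Gamma\theta).\tag{1}$$

**Lemma 12.** *Fix $q$ with at most $N$ objects, and a wide object $a$. For a random key $\kappa$, the probability that $S(C,\kappa)$ has a match in $q$ sending $z$ to $a$ is at most $N2^{-n}$.*

*Proof.* Choose distinct consistent strings $y^1,\dots,y^n$ of a common length $i$. By Proposition 5, choose $\alpha$ so that their hashes are distinct. These choices do not depend on $\kappa$. Hence the vector
$$\beta=\big(L_{\alpha,i}(y^1),\dots,L_{\alpha,i}(y^n)\big)$$
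is uniform in $\{0,1\}^n$.

If there is a match, then by (1) some object $w$ satisfies $\beta_j\in V_{a,y^j}(w)$ for all $j$. By consistency, each of these sets has at most one element. So each $w$ is compatible with at most one vector, and at most $N$ values of $\beta$ allow a match. □

At a narrow object, the unknown clause may match, but it derives nothing new.

**Lemma 13.** *Let $q$ be a model of $\Delta_n$ that respects $C$, and let $a$ be narrow. If, for some key, $S(C,\kappa)$ has a match $\theta$ in $q$ with $z\theta=a$, then $Acc(a)\in q$.*

*Proof.* The match provides an atom $Sink(a,\cdot)$, so lines 1, 4 and 20 apply at $a$. By Proposition 5, choose $\alpha$ so that $h_\alpha$ is injective on the consistent strings of each length.

Call a cell or arc $t$ of $\alpha$ *dead* if $Dead_t(a)\in q$. Say that $t$ *spells* $y$ if $y$ belongs to $t$, $y$ is consistent at $a$, and $Has_{t,j,y_j}(a)\in q$ for all $j\le|y|$. We claim that every $t$ is dead or spells some string. We use induction on the level, treating the arcs of a level before its cells.

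The cell $(\alpha,0,0)$ spells the empty string. The other cells of level 0 are dead by line 1.

Let $e=(s,b)$ be an arc. If $s$ is dead, then so is $e$, by line 2. Otherwise $s$ spells some $y$, and lines 3 and 4 give the $Has$ atoms of $e$ for the string $yb$. Lines 5–7 then give $Val_{e,c}(a,w)$ whenever $c\in V_{a,yb}(w)$. If $yb$ is inconsistent, $e$ is dead by line 8. If $yb$ is consistent, $e$ spells it.

Let $s$ be a cell entered by the arcs $e$ and $e'$. They cannot both spell strings, for these would be distinct consistent strings with the same length and hash. So one of the arcs, say $e'$, is dead. If $e$ is dead too, then $s$ is dead by line 9. Otherwise $e$ spells a string, and $s$ spells it by line 10. This proves the claim.

Now let $s$ be a final cell of $\alpha$ that is not dead. It spells some $y\in\{0,1\}^n$. The set $V_{a,y}(w_C\theta)$ contains $C(y)$, by (1). It also contains 1, because $Bit_1(a,w_C\theta)\in q$. Since $y$ is consistent, $C(y)=1$.

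The object $g=g_s\theta$ has a frame, and $Slot_s(a,g)\in q$. By line 11, $g$ carries $y$. Since $q$ respects $C$, we have $Acc(g)\in q$.

Thus every final cell of $\alpha$ is dead or has an accepted slot. Lines 20–22 give $Done_{\alpha,\ell}(a)$ for $\ell=0,\dots,|K|$ in turn, and line 23 gives $Acc(a)$. □

The next lemma shows that $\Pi$ interprets $\Delta_n$ correctly, even if a query contains spurious $Zero$, $Succ$ or $Code$ atoms.

**Lemma 14.** *Let $q$ be a model of $\Pi$.*

*(a) If $P(\bar y)\in dec(q)$, then $R(r,\bar y^+)\in q$ for every $r$ of rank $\#P$.*

*(b) If $q$ is loaded, then $dec(q)$ is a model of $\Delta_n$.*

*(c) The set $q$ is a model of $S^*$ iff $q$ is not loaded or $dec(q)$ is a model of $S$.*

*Furthermore, (d) if $M$ is a model of $\Delta_n$, then $enc(M)$ is a loaded model of $\Pi$, and $dec(enc(M))=M$.*

*Proof.* (a) Let $r$ and $r'$ have a common rank, and let $Zero(v)\in q$. Induction on the rank, using (I1) and (I2), gives $R(v,r,r',r')\in q$. By (I3), every $R$-atom with first argument $r$ is also present with first argument $r'$.

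(b) Take a clause of $\Delta_n$ with a match $\theta$ in $dec(q)$, and an atom $Code_\tau(r_0,\dots,r_d)$ for this clause. By (a), $R(r_i,\bar y_i^+\theta)\in q$ for $1\le i\le d$. By (I$_\tau$), $R(r_0,\bar y_0^+\theta)\in q$. So the consequent is in $dec(q)$.

(c) If $q$ is not loaded, $S^*$ has no match. Suppose that $q$ is loaded, so that some object has rank $\#Acc$. By construction, $S^*$ has a match sending $(r^*,z)$ to $(r,a)$ iff $r$ has rank $\#Acc$ and $S$ has a match in $dec(q)$ sending $z$ to $a$. For such $r$, part (a) shows that $R(r,a,a,a)\in q$ iff $Acc(a)\in dec(q)$.

(d) In $enc(M)$, the only object of rank $i\le J$ is $\nu_i$. Hence $enc(M)$ is loaded and decodes to $M$. Every match of (I1), (I2) or (I3) sends $r$ and $r'$ to the same $\nu_i$, so its consequent is present. Every match of (I$_\tau$) comes from a match in $M$ of a clause of $\Delta_n$, so its consequent is present too. □

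**Lemma 15.** *Let $\Sigma=\Sigma(C,\kappa)$, for any key $\kappa$.*

*(a) The size of $\Sigma$ is polynomial in $n$ and the size of $C$. The example $E_x$ is computable from $x$ in polynomial time.*

*(b) If $C(x)=1$, then $\Sigma\models E_x$. If $C(x)=0$, then $enc(M_x)$ is a model of $\Sigma$ and $\Sigma\not\models E_x$.*

*(c) The clause $S^*$ is determinate w.r.t. $cl_\Sigma(enc(M_x))$, for every $x\in\{0,1\}^n$.*

*(d) If $C$ is a formula, then $S^*$ has treewidth at most four.*

*(e) For atoms $l,l'$ over the predicates of $\Pi$, we have $l\succ l'$ iff $l$ is an $R$-atom.*

*Proof.* (a) There are polynomially many cells and arcs, and the formulas $L_{\alpha,i}$ have polynomial size. The field $K$ has polynomial size and can be constructed in polynomial time.

(b) Let $C(x)=1$ and $q=cl_\Sigma(enc(M_x))$. By Lemma 14, $dec(q)$ is a model of $\Delta_n\cup\{S\}$ that contains $M_x$. In it, $o$ carries $x$. Lemmas 9 and 14(a) put the consequent of $E_x$ in $q$. If $C(x)=0$, then $enc(M_x)$ is a model of $\Sigma$ by Lemmas 10 and 14, and it omits that consequent.

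(c) By Lemmas 10 and 14, the closure is contained in $enc(M_x^+)$. List first the atoms of the $Num$ conjunctions, each starting from $Zero$, and then the $Code$ atoms. These are determinate, because $Zero$ holds of one object and $Succ$ is a partial function.

Then list the $R$-atoms in the order in which $S$ was defined, with each circuit in topological order. Each of them introduces at most one variable, which is the last argument of an encoded $Bit$, $Sink$, $Slot$, $In$ or $Nand$ atom. In $M_x^+$, the other arguments of such an atom determine the last.

(d) When $C$ is a formula, the incidence graph between the atoms of $S^*$ and its variables other than $z$ is a forest. Each atom has at most four variables. This forest therefore gives a tree decomposition of width at most three for the variables other than $z$. Add $z$ to every bag.

(e) All consequents are $R$-atoms, so no other atom is above anything. Conversely, for arbitrary terms,
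$$R(r,\bar y)\succ R(t_3,\bar y)\succ R(t_0,t_0,t_3,t_3)\succ R(t_0,t_1,t_2,t_3).$$
The first two steps use (I3), and the last uses (I$_\tau$) for the shape of line 7. Every $Zero$, $Succ$ or $Code$ atom is in the antecedent of some instance of a clause of $\Pi$, and so is below some $R$-atom. □

We can now show that closure queries reveal essentially nothing beyond values of $C$. No computational assumption is involved.

**Theorem 16.** *Let $C$ be a circuit on $n$ inputs, and let $p$ have at most $N$ objects.*

*(a) $\mathsf{Sim}^C(p)$ runs in time polynomial in $n$ and the size of $p$, and evaluates $C$ on at most $N$ distinct strings.*

*(b) For every key, $\mathsf{Sim}^C(p)\subseteq cl_{\Sigma(C,\kappa)}(p)$. For a random key, equality fails with probability at most $N^22^{-n}$.*

*(c) Consider any adaptive randomized strategy that is not given the key, and whose closure queries have sizes summing to at most $T$. Run it with the same coins against $\mathsf{Sim}^C$ and against $\Sigma(C,\kappa)$, for a random key. The two runs differ with probability at most $T^22^{-n}$.*

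*Proof.* (a) Closures under the fixed program $\Pi$, and ranks up to $J$, are computable in polynomial time. Each round of step 2 accepts a new object, so there are at most $N$ rounds.

At each test in step 2, $dec(q)$ is a model of $\Delta_n$, by Lemma 14(b). By line 19, an object that is not accepted carries at most one string, which can be read off its $Str$ atoms. Since $q$ only grows, an object never stops carrying a string. So each object causes at most one string to be evaluated.

(b) Let $F=cl_{\Sigma(C,\kappa)}(p)$. We show that $q\subseteq F$ throughout the run. This holds after step 1. In step 2, $q$ is loaded, and hence so is $F$. By Lemmas 14 and 9, $dec(F)$ respects $C$. The chosen object $g$ carries $x$ in $dec(F)$ as well, so $Acc(g)\in dec(F)$. By Lemma 14(a), the added atom is in $F$. Closing under $\Pi$ stays within $F$.

Now let $q$ be the output. It contains $p$, it is a model of $\Pi$, and it does not depend on $\kappa$. So equality holds as soon as $q$ is a model of $S^*$. This is automatic if $q$ is not loaded.

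If $q$ is loaded, then $dec(q)$ is a model of $\Delta_n$, and it respects $C$ because the loop has ended. By Lemma 13, $S$ can be violated in $dec(q)$ only at a wide object. By Lemma 12 and a union bound over the objects, this has probability at most $N^22^{-n}$. Lemma 14(c) completes the argument.

(c) Fix the coins, and let $p_1,p_2,\dots$ be the queries of the run against $\mathsf{Sim}^C$. They do not depend on $\kappa$. Let $p_i$ have $N_i$ objects. By (b), the true closure differs from the simulated one on some $p_i$ with probability at most $\sum_iN_i^22^{-n}\le T^22^{-n}$. Otherwise the two runs agree, by induction on the queries. □

Let $\mathcal D$ be the class of tasks of the following kind. The target is $\Pi$ together with one function-free non-generative clause, over the predicates of $\Pi$, whose consequent is an $R$-atom. That clause is determinate w.r.t. the closure of the antecedent of every example in the support of the distribution. The whole target is then 4-determinate w.r.t. these closures. Let $\mathcal D_4$ consist of the tasks in $\mathcal D$ whose extra clause has treewidth at most four.

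**Theorem 17.** *If $\mathcal D$ has a weak predictor with closure queries, then Boolean circuits have a weak predictor with membership queries. If $\mathcal D_4$ has one, then Boolean formulas do.*

*Proof.* Let $A$ be a weak predictor for $\mathcal D$, with advantage $1/\pi$. We are given a bound on the size and the number of inputs of an unknown circuit $C$. Let $n$ be the maximum of this bound and a constant $n_0$ chosen below. Add dummy inputs so that $C$ has $n$ inputs, and fill them with random bits in the examples.

By Lemma 15(a), a polynomial $\sigma(n)$ bounds the sizes of all $\Sigma(C,\kappa)$ and all $E_x$. Let $T(n)$ be the time bound of $A$ on input $\sigma(n)$.

Run $A$ on $\sigma(n)$ for at most $T(n)$ steps. Turn each random example $x$ into $E_x$, keeping its label. Answer each closure query by $\mathsf{Sim}^C$, using membership queries to evaluate $C$. On the fresh string $x$, output the guess of $A$ for $E_x$. This takes polynomial time, by Theorem 16(a).

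By Lemma 15, for every key, $\Sigma(C,\kappa)$ and the distribution of $E_x$ form a task in $\mathcal D$, in which $E_x$ has the label $C(x)$. So $A$ has advantage at least $1/\pi(\sigma(n))$ when it receives true closures, and this remains so on average over the key. The examples do not depend on the key and can be counted among the coins in Theorem 16(c). Our guess is therefore right with probability at least
$$\frac12+\frac1{\pi(\sigma(n))}-T(n)^22^{-n}.$$
Choose $n_0$ so that the last term is at most $1/(2\pi(\sigma(n)))$ for all $n\ge n_0$.

If $C$ is a formula, the tasks lie in $\mathcal D_4$, by Lemma 15(d). □

**Theorem 18.** *If one-way functions exist, then $\mathcal D$ has no weak predictor with closure and derivation-order queries. If factoring random Blum integers is hard for probabilistic polynomial time, then neither does $\mathcal D_4$. Both statements also hold when the examples are finite interpretations, labeled by whether they are models of the target.*

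*Proof.* By Lemma 15(e), the reduction of Theorem 17 can answer derivation-order queries by itself.

If one-way functions exist, then there are pseudorandom functions from $\{0,1\}^n$ to $\{0,1\}$ with circuits of polynomial size (Håstad, Impagliazzo, Levin, & Luby, 1999; Goldreich, Goldwasser, & Micali, 1986). After polynomially many evaluations, the value of a truly random function at a fresh uniform string can be guessed only with exponentially small advantage. A weak predictor for circuits would therefore distinguish the pseudorandom functions from random ones.

Under the factoring assumption, Boolean formulas cannot be weakly predicted in polynomial time with membership queries, even under the uniform distribution (Kharitonov, 1993). Theorem 17 now gives the first two statements.

For interpretations, use $enc(M_x)$ in place of $E_x$ and reverse the labels. By Lemma 15(b), $enc(M_x)$ is a model of the target iff $C(x)=0$. □

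The simulator also gives an unconditional bound for learners whose hypotheses are Horn programs, even programs that are hard to evaluate. Consider the teacher that answers an equivalence query $H$ with the first available item in the following list, breaking ties in a fixed order:

1. a clause of $H$ that the target does not entail;
2. an example $E_x$ that $H$ does not entail;
3. a target clause that $H$ does not entail;
4. *yes*.

When $C$ is the constant 1, every $E_x$ is positive, so these answers are correct.

**Theorem 19.** *Let the target be $\Sigma(C,\kappa)$, where $C$ is the constant 1 on $n$ inputs and $\kappa$ is random. Suppose that a learner's hypotheses are Horn programs over the predicates of $\Pi$, and that its closure and equivalence queries have total size at most $T$. Whatever its running time, it hears* yes *from this teacher with probability at most $T^22^{-n}$.*

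*Proof.* We may assume $T<2^n$. Item 1 can be found by closure queries on the antecedents of $H$, and item 2 does not involve the key. So the learner and these two items form a strategy as in Theorem 16(c), which stops if neither item is available. It suffices to show that one of them is always available in the run against $\mathsf{Sim}^C$.

Suppose that item 1 is not. Then $l\in\mathsf{Sim}^C(p)$ for every clause $p\to l$ of $H$. These calls evaluate $C$ on at most $T$ strings. Let $x$ be any other string, and let $C'$ be a circuit that is 0 only at $x$. The calls give the same results with $C'$ in place of $C$.

By Theorem 16(b), $\Sigma(C',\kappa')\models H$ for any key $\kappa'$. By Lemma 15(b), $\Sigma(C',\kappa')\not\models E_x$. Hence $H\not\models E_x$, and item 2 is available. □

A learner that keeps its hypotheses entailed by the target, as Reddy and Tadepalli's algorithm does, receives only counterexamples of polynomial size from this teacher. Its queries must nevertheless have total size $2^{\Omega(n)}$, for targets of size polynomial in $n$.

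## 4 Discussion and Conclusions

Reddy and Tadepalli (1998) learn $i$-determinate, non-generative programs of constant arity, provided that they are acyclic and their derivation order is known. Our targets are non-generative, have arity four, have a known derivation order, and are 4-determinate on the examples and their closures. They fail to be acyclic, and they do so through a single recursive predicate. This is enough to make them as hard to predict as arbitrary circuits.

The difficulty does not come from the cost of inference. For targets in $\mathcal D_4$, anyone who knows the program can answer every closure query in polynomial time. Nor does it come from hidden predicates, since the learner sees every derived atom. What the learner cannot see is which derivation produced an atom. In an acyclic program, the derivation order identifies consequences that follow in one step. Here, on almost any query that the learner can construct, a revealing one-step derivation is accompanied by a longer one that depends only on outputs of the circuit.

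The results have some limits. The construction has a large polynomial overhead, so it does not determine the best possible dependence on the number of variables. Theorem 18 applies to exact learners only when their hypotheses can be evaluated efficiently on the examples. Theorem 19 needs no such condition, but it measures the total size of the queries. It gives a learner no extra allowance when one of its own large clauses is returned as a counterexample.

The construction uses several recursive atoms in a clause, and it derives the relations that bind the local variables of the unknown clause. It therefore leaves open the linear recursive programs, and the programs in which only unary predicates are derived. These are natural classes in which to look for efficiently learnable recursive control knowledge.
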